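\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Level velocities in the localized quasi-1D $\sigma$-model\\ from the sum of two angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Fyodorov's distribution of level velocities for long Hermitian random band matrices of large bandwidth under a generic banded perturbation. As in the original work, the ensemble is described by the one-dimensional supersymmetric $\sigma$-model, and this reduction is assumed. The probability that a velocity exceeds a given value turns out to be the probability that two independent angles with an exponential density have a positive sum.
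\end{abstract}

\maketitle

Long disordered wires, chains of chaotic billiards and the kicked rotator are believed to share the statistics of their localized states. The usual representative of this quasi-1D class is the ensemble of random band matrices (RBM), and the usual tool is its reduction to a supersymmetric $\sigma$-model \cite{EL,FM91,FMrev}. The reduction rests on a saddle-point approximation. Several of its predictions have now been proved for various band ensembles \cite{rig,GR}, but we know of no proof of the reduction itself for a general band profile in the localized regime.

Localization changes the way in which the levels $E_n$ of $H+\alpha V$ move with $\alpha$. For ergodic states the velocities $v_n=\partial E_n/\partial\alpha|_{\alpha=0}$ are Gaussian \cite{SA}. For a sample much longer than the localization length, Fyodorov \cite{F} found from the $\sigma$-model that the suitably scaled velocity has the density
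\begin{equation}\label{main}
{\cal P}(w)=\frac{\pi\,(\pi w\coth\pi w-1)}{\sinh^2\pi w}.
\end{equation}
He put the perturbation into the action, solved the Laplace-transformed transfer-matrix equations by Whittaker functions, reduced their integrals to polygamma functions, and inverted two further transforms. For Gaussian $V$ there is a second route, due to Fyodorov and Mirlin \cite{FM95}. It writes ${\cal P}$ as a Gaussian mixture over the inverse participation ratio, whose distribution must be found by a separate calculation \cite{IPR,FMrev}.

In this Letter we obtain (\ref{main}) from the same $\sigma$-model without special functions and without the participation ratio. By first-order perturbation theory $v_n=\psi_n^\dagger V\psi_n/\psi_n^\dagger\psi_n$, so
\begin{equation}\label{sign}
v_n>v\quad\Longleftrightarrow\quad \psi_n^\dagger(V-v)\psi_n>0 .
\end{equation}
The condition on the right does not involve the normalization of the eigenvector $\psi_n$, and it is the normalization that couples the two halves of the sample. Without it they contribute independently, and the law of each contribution follows from a first-order equation.

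The ingredients have known sources. Turning a ratio into a sign is an old device in statistics \cite{Gur}. The Brownian envelope in (\ref{env}) below is known for the $\sigma$-model \cite{Mir} and has been proved for critical single-channel Schr\"odinger operators \cite{RV}. Our derivation of it borrows one-site spectral averaging \cite{SW}, the use of a point contact to probe eigenfunctions \cite{OF}, and the horospherical coordinate \cite{SZ}. The density (\ref{pear}) is known from risk theory and hyperbolic Brownian motion \cite{perp}, and related functionals describe time delays \cite{CT}. What we add is the observation that (\ref{sign}) reduces the velocity problem to this one density. All steps after the reduction to the $\sigma$-model are proved below.

We begin with an identity that does not depend on the band structure. Let $H$ be an $N\times N$ Hermitian Gaussian matrix with independent entries on and above the diagonal, the diagonal variances being positive. Angular brackets denote expectation. Let $f$ be a bounded function of a vector with $f(c\psi)=f(\psi)$ for all complex $c\ne0$. Its average over the levels at energy $E$ is
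\[
[f]=\frac1{N\rho}\Big\langle\sum_n\delta(E-E_n)f(\psi_n)\Big\rangle ,
\]
where the level density $\rho$ is fixed by $[1]=1$.

Choose a site $k$, with basis vector $e_k$, and define a vector $u$ and a real number $\lambda$ by $u_k=1$, $(H-E)u=\lambda e_k$. Neither $u$ nor $\lambda-H_{kk}$ depends on $H_{kk}$. The zeros of $\lambda(E)$ are the levels with $\psi_n(k)\neq0$, and there $u\propto\psi_n$. Differentiating $\lambda=u^\dagger(H-E)u$ gives $\partial\lambda/\partial E=-\|u\|^2$. Hence, for normalized $\psi_n$,
\[
\delta(\lambda)f(u)=\sum_n\delta(E-E_n)\,|\psi_n(k)|^2f(\psi_n).
\]
Now put a small absorption at this site alone: $G=(H-E-i\epsilon e_ke_k^\dagger)^{-1}$. Since $Ge_k=u/(\lambda-i\epsilon)$,
\[
\im G\equiv\frac{G-G^\dagger}{2i}=\epsilon\,Ge_ke_k^\dagger G^\dagger=\frac{\epsilon}{\lambda^2+\epsilon^2}\,uu^\dagger .
\]
A complex Gaussian vector $\phi^{(k)}$ with covariance $\im G$ is therefore a multiple of $u$, and its $k$th component has variance $\epsilon/(\lambda^2+\epsilon^2)$. Under the average over $H_{kk}$ this variance tends to $\pi\delta(\lambda)$. Summing over $k$, we get
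\begin{equation}\label{id}
\pi N\rho\,[f]=\lim_{\epsilon\to0}\sum_{k=1}^N\big\langle|\phi^{(k)}_k|^2f(\phi^{(k)})\big\rangle .
\end{equation}

We now take the nonperiodic RBM ensemble of Ref.~\cite{F}. Its entries have mean zero and variances $(1+\delta_{ij})\,a(|i-j|/b)$, where the profile $a$ decays at least exponentially and $b\gg1$. For $E$ in the bulk, the coupling constant of the $\sigma$-model is $\gamma=(\pi\rho)^2\sum_r a(|r|/b)r^2\propto b^2$. The field is a $4\times4$ supermatrix $Q=T\Lambda T^{-1}$ in $U(1,1|2)/U(1|1)\times U(1|1)$, with $\Lambda=\diag(1,1,-1,-1)$. The first and third components are bosonic and enter $\Str$ with a plus sign.

Write ${\cal G}=\diag(G,G,G^\dagger,G^\dagger)$. The reduction \cite{FM91,FMrev} is the rule that, for a source matrix $X$,
\begin{equation}\label{sigma}
\begin{gathered}
\big\langle\Sdet(1-X{\cal G})^{-1}\big\rangle=\int DQ\,e^{-S[Q]}\Sdet(1-Xg)^{-1},\qquad
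g_{ij}=\delta_{ij}(g_0+i\pi\rho\,Q_j),\\
S[Q]=-\frac\gamma4\int_1^N\Str(\partial_xQ)^2\,dx+\pi\rho\epsilon\Str\Lambda Q_k ,
\end{gathered}
\end{equation}
where $g_0$ is a real constant. The functional integral has its usual meaning \cite{EL,Z}. The ends are free, and the transfer operator over a distance $x$ is the heat operator $\exp(x\Delta/2\gamma)$, with $\Delta$ the Laplacian of the metric $-\frac12\Str dQ^2$. Reference~\cite{F} uses this rule with the absorption spread over all sites. We too adopt it as the definition of the model. It is our only unproved input.

Only one matrix element of $Q$ is needed. Put
\[
\eta=(1,0,1,0)^T/\sqrt2,\qquad J=\Lambda\eta\eta^T,\qquad h(Q)=\Str JQ=\eta^TQ\Lambda\eta .
\]
Then $\eta^T\Lambda\eta=0$, $J^2=0$ and $JQJ=hJ$. The numerical part of $h$ is positive, because that of the bosonic block of $Q\Lambda$ is positive definite. Take $X=K\otimes J$ with $K$ Hermitian. As $J$ has rank one and $\eta^T{\cal G}\Lambda\eta=i\im G$, Eq.~(\ref{sigma}) becomes
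\begin{equation}\label{char}
\big\langle\det(1-iK\im G)^{-1}\big\rangle=\int DQ\,e^{-S[Q]}\det\big(1-i\pi\rho K\diag h(Q_j)\big)^{-1}.
\end{equation}
If $\phi$ is complex Gaussian with covariance $C$, then $\det(1-iKC)^{-1}=\langle e^{i\phi^\dagger K\phi}\rangle$ is the characteristic function of $\phi\phi^\dagger$. So (\ref{char}) allows us to replace $\phi^{(k)}_j$ in (\ref{id}) by $\sqrt{\pi\rho\,h(Q_j)}\,\zeta_j$, where the $\zeta_j$ are independent standard complex Gaussians.

The Laplacian maps functions of $h$ to functions of $h$. Indeed, the tangent vectors at $Q$ anticommute with $Q$, so $\nabla h=QJQ-J$ and
\[
|\nabla h|^2=\Str J(QJQ-J)=h^2 .
\]
To find $\Delta h$, use normal coordinates $Q=T\Lambda e^PT^{-1}$, with $P$ anticommuting with $\Lambda$. At $P=0$ the operator $\Delta$ is the flat Laplacian in $P$, and only the term $P^2/2$ of $e^P$ contributes. The flat Laplacian of $\sum_mP_{pm}P_{mq}$ is proportional to $\delta_{pq}\sum_m(-1)^{|m|}$, where $|m|$ is the parity of the index. This vanishes, since $m$ takes one bosonic and one fermionic value. Thus $\Delta h=0$, and by the chain rule
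\begin{equation}\label{gen}
\Delta\Phi(h)=h^2\Phi''(h).
\end{equation}

The right side is the generator of a geometric Brownian motion. Let $B$ be a standard two-sided Brownian motion and
\begin{equation}\label{y}
y(t)=\exp\big(\sqrt2B(t)-|t|\big),\qquad y_j=y\Big(\frac{j-k}{2\gamma}\Big),\qquad Y_k=\diag(y_1,\dots,y_N).
\end{equation}
Suppose that $\Phi$ is bounded together with its derivatives in $\ln h$. This holds for the inverse determinant in (\ref{char}), which is a Gaussian average of a bounded function. By (\ref{gen}), $\langle\Phi(h\,y(t))\rangle$ solves the heat equation for $t\geq0$ with the same bounds, so it equals $e^{t\Delta}\Phi(h)$. Integrating the field out from both ends towards $k$ therefore replaces each $h(Q_j)$ by $h(Q_k)y_j$.

The common factor $h(Q_k)$ is invisible to $f$. The remaining integral over $Q_k$ is thus a constant independent of $f$ and $k$, and $[1]=1$ fixes it. Equation~(\ref{id}) becomes
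\begin{equation}\label{env}
[f]=\frac1N\sum_{k=1}^N\big\langle|\zeta_k|^2f(Y_k^{1/2}\zeta)\big\rangle .
\end{equation}
From here on only ordinary probability is used.

Next we spell out what is meant by a generic perturbation. Let $V$ be Hermitian and independent of $H$. We assume that there are a constant $V_0>0$ and a range $\ell=o(\gamma)$ such that, with $r_i=\sum_{|j-i|\le\ell}|V_{ij}|^2$, the following hold uniformly in $i$ as $b\to\infty$:
\begin{itemize}
\item[(i)] $\big\langle\sum_{|j-i|>\ell}|V_{ij}|^2\big\rangle\to0$;
\item[(ii)] $\langle r_i\rangle$ is bounded, and $\langle|r_i-V_0|\rangle\to0$ for $i$ farther than $\ell$ from both ends;
\item[(iii)] the $V_{ii}$ are centered and uncorrelated, and $\langle V_{ii}^2\rangle\to0$.
\end{itemize}
These are the short range, the self-averaging and the small random diagonal required in Ref.~\cite{F}. For a perturbation with the same kind of band structure as $H$ one can take $\ell=b^{3/2}$. The entries of $V$ need not be Gaussian.

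Define the scaled velocity $v_s=v\sqrt{\gamma/V_0}$ and fix a real $w$. Apply (\ref{env}), for given $V$, to the indicator of the event (\ref{sign}), and then average over $V$:
\begin{equation}\label{tail}
\Prob(v_s>w)=\frac1N\sum_{k=1}^N\big\langle|\zeta_k|^2\,\mathbf 1\{\zeta^\dagger A\zeta>0\}\big\rangle,\qquad
A=Y_k^{1/2}\Big(\frac{V}{\sqrt{\gamma V_0}}-\frac w\gamma\Big)Y_k^{1/2}.
\end{equation}
Let $b\to\infty$ and $N/\gamma\to\infty$. Each term of the sum lies in $[0,1]$, so we may ignore the sites within $\sqrt{N\gamma}$ of the ends. Let $k$ run through any sequence of the other sites.

Fix the path $y$. It is almost surely continuous and $O(e^{-|t|/2})$. It therefore has a finite maximum $M$, it is uniformly continuous, and its Riemann sums converge:
\[
\frac1\gamma\sum_jy_j^m\to2I_m,\qquad I_m=\int_{-\infty}^\infty y(t)^m\,dt\qquad(m=1,2).
\]
We claim that, in probability over $V$,
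\begin{equation}\label{three}
\Tr A\to-2wI_1,\qquad \Tr A^2\to2I_2,\qquad\|A\|\to0 .
\end{equation}
The first limit holds because, by (iii), the variance of $\gamma^{-1/2}\sum_jy_jV_{jj}$ tends to zero. For the other two we may delete from $A$ the term with $w$ and, by (i), the entries with $|i-j|>\ell$, since both parts have vanishing Hilbert--Schmidt norm. By (ii) and $\ell=o(\gamma)$, the quantity $\kappa=\gamma^{-1}\sum_iy_i|r_i-V_0|$ tends to zero in mean. Also $y_j-y_i\to0$ uniformly for $|i-j|\le\ell$. Hence
\[
\Tr A^2=\frac1{\gamma V_0}\sum_iy_i\big(y_i+o(1)\big)r_i\to2I_2 .
\]
Finally, the Cauchy--Schwarz inequality gives $|(Ax)_i|^2\le M(\gamma V_0)^{-1}y_ir_i\sum_{|j-i|\le\ell}|x_j|^2$ for every vector $x$. Summing over $i$, we find $\|A\|^2\le M\kappa/V_0+M^2(2\ell+1)/\gamma\to0$. This proves (\ref{three}).

For real $s$ we have $-\ln\det(1-isA)=is\Tr A-\frac12s^2\Tr A^2+O(\|A\|\Tr A^2)$. Therefore
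\[
\big\langle|\zeta_k|^2e^{is\zeta^\dagger A\zeta}\big\rangle_\zeta=\frac{[(1-isA)^{-1}]_{kk}}{\det(1-isA)}\to\exp(-2iswI_1-s^2I_2).
\]
The limit is the characteristic function, for given $y$, of $\int_{-\infty}^\infty y\,(\sqrt2\,dW-2w\,dt)$, where $W$ is a Brownian motion independent of $B$. By bounded convergence we may average over $V$ and $y$. The limiting variable is conditionally Gaussian with positive variance, so it has no atom at zero. Splitting its integral at $t=0$, we obtain from (\ref{tail})
\begin{equation}\label{two}
\Prob(v_s>w)\to\Prob(Z_++Z_->0),
\end{equation}
where $Z_\pm$ are independent copies of the almost sure limit
\[
Z=\lim_{t\to\infty}Z(t),\qquad Z(t)=\int_0^ty(\tau)\big(\sqrt2\,dW(\tau)-2w\,d\tau\big).
\]

It remains to find the law of $Z$. Fix $z$ and put $R(t)=(z-Z(t))/y(t)$. Since $dy=\sqrt2\,y\,dB$, It\^o's formula gives
\[
dR=2(R+w)\,dt-\sqrt2\,(R\,dB+dW).
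\]
So $F(R)$ has no drift if $\big((1+r^2)F'(r)\big)'+2wF'(r)=0$. This first-order equation for $F'$ is solved by the probability density
\begin{equation}\label{pear}
F'(r)=\frac{w}{\sinh\pi w}\,\frac{e^{-2w\arctan r}}{1+r^2}.
\end{equation}
Here and below, values at $w=0$ are defined by continuity. With $F$ the corresponding distribution function, $F(R(t))$ is a bounded martingale starting at $F(z)$. Because $y(t)\to0$, the process $R$ tends to $+\infty$ if $Z<z$ and to $-\infty$ if $Z>z$. The event $Z=z$ has probability zero, since $Z$ is Gaussian for given $y$. Taking expectations, we conclude that $\Prob(Z<z)=F(z)$.

In other words, the angles $\theta_\pm=\arctan Z_\pm$ are independent, with density $we^{-2w\theta}/\sinh\pi w$ on $(-\pi/2,\pi/2)$. The arctangent is odd and increasing, so $Z_++Z_->0$ exactly when $\theta_++\theta_->0$. Integrating over the sum $s$ of the two angles,
\begin{equation}\label{cdf}
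\begin{split}
\Prob(\theta_++\theta_->0)&=\frac{w^2}{\sinh^2\pi w}\int_0^\pi(\pi-s)e^{-2ws}\,ds\\
&=\frac{2\pi w-1+e^{-2\pi w}}{4\sinh^2\pi w}=\frac12-\frac12\,\frac{d}{dw}\big(w\coth\pi w\big).
\end{split}
\end{equation}
Minus the derivative of this expression is (\ref{main}). We have proved the following statement.

\medskip
\noindent\textbf{Theorem.} \emph{Let the Hermitian RBM ensemble at a bulk energy $E$ be described by the $\sigma$-model (\ref{sigma}), and let $V$ be an independent Hermitian perturbation satisfying (i)--(iii). As $b\to\infty$ and $N/\gamma\to\infty$, at any relative rate, the law of $v\sqrt{\gamma/V_0}$ for the levels at $E$, averaged over $H$ and $V$, converges weakly to the law with density (\ref{main}).}
\medskip

The scaled variable printed in Ref.~\cite{F} is ours divided by $\sqrt2\pi\rho$. This does not affect the shape of the distribution. A separate factor $\rho$ cannot belong in the scale, however: multiplying $H$ and $E$ by a constant changes $\rho$, while the eigenvectors, the velocities and $\gamma$ stay the same.

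The opposite regime $\ell\ll N\ll\gamma$ also follows from (\ref{env}). There $y_j\to1$ uniformly. If $\gamma$ is replaced by $N$ inside the parentheses defining $A$ in (\ref{tail}), the estimates above give $\Tr A\to-w$, $\Tr A^2\to1$ and $\|A\|\to0$. Hence $v\sqrt{N/V_0}$ is asymptotically a standard Gaussian variable, as expected for ergodic states.

The supersymmetric model entered only through the eigenvector law (\ref{env}). To obtain (\ref{main}) for the band matrices with no saddle-point assumption, it would therefore suffice to establish (\ref{env}) asymptotically for the indicators of the events (\ref{sign}). We have not done this. The construction of limiting eigenvector profiles for a critical block model on a ring \cite{GR} may be a starting point.

\end{document}
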